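# EXTREMALS WITHOUT QUASICONVEXITY: SEPARATED PHASES AND GENERIC INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler–Lagrange system of a coercive vectorial integral is shown to have exact weak solutions, with values arbitrarily close to the infimum, in two situations where minimizers need not exist. No smallness is required of the boundary data or the loads. In the first situation the integrand consists of finitely many quasiconvex phases separated by an energy gap. This covers quadratic multiwell energies with no two wells tangent, and the Saint Venant–Kirchhoff material with zero Poisson ratio. In the second, the integrand is generic, in the sense of Baire, in a weighted $C^1$ space. Both results have versions for orientation-preserving deformations, with polyconvex phases in the first, and with equilibrium expressed in the deformed configuration.

**Introduction.** Legendre duality associates a dual problem with a nonconvex problem in the calculus of variations, and matches the extremals of the two. It does not say whether there are any extremals to match. For an integral $\int W(\nabla u)\,dx$ with $W$ smooth, coercive, quasiconvex and of standard growth, a minimizer provides one. When $W$ is not quasiconvex, as in models of crystals that change phase, minimizing sequences oscillate and the infimum may not be attained. One can then relax the problem, pass to Young measures, or solve the Euler–Lagrange system up to a small error. None of these yields a solution of the system itself.

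Roughly speaking, we call $W$ *solvable* if every coercive boundary value problem built on it has exact extremals with energy as close to the infimum as one wishes. Under the growth conditions of § 1, we prove the following.

(a) An integrand made of finitely many quasiconvex phases, separated by a uniform energy gap, is solvable (Theorem 3.2). Examples are a minimum of positive quadratic wells in the linearized strain, no two of them tangent, and the energy $|A^TA-\mathrm{Id}|^2$ in dimension three. In these two examples the extremals are weak local minimizers.

(b) In a weighted $C^1$ space of coercive integrands, the solvable ones contain a dense $G_\delta$ (Theorem 5.4). This set does not depend on the domain or the data, and its members are not rank-one convex on any open set.

With polyconvex phases in (a), both statements extend to energies that blow up as $\det\nabla u\to0$. Equilibrium is then understood in the deformed configuration. We do not decide whether every smooth coercive integrand is solvable.

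The method is as follows. We charge a small price, per unit volume, for changing the phase of a material point, and apply Ekeland's variational principle with this price as the distance. The resulting state satisfies the Weierstrass condition at almost every point, up to the price. Its gradient therefore avoids the region where the phase changes. Small variations then cost nothing to first order, and the usual error term in the Euler–Lagrange system disappears.

Section 1 fixes the setting and § 2 contains the variational principle. Statement (a) is proved in § 3 and applied in § 4. Statement (b) is proved in § 5. Earlier work is discussed in § 6.

**1. Extremals.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $Y=(0,1)^n$. Matrices carry the Euclidean norm, and $c,C$ denote positive constants. We treat two cases together. Each has a set $\mathcal M$ of matrices, two weights $\Phi,\omega$, and a rule $H\mapsto H_A$ for perturbing $A\in\mathcal M$.

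*Case* (A), *standard growth.* Here $\mathcal M=\mathbb R^{m\times n}$, $1<p<\infty$, and
$$\Phi(A)=(1+|A|^2)^{p/2},\qquad \omega(A)=(1+|A|^2)^{(p-1)/2},\qquad H_A=H.$$

*Case* (B), *finite elasticity.* Here $m=n$, $\mathcal M=\{\det A>0\}$, $p>n$, $r>0$, and
$$\Phi(A)=\omega(A)=|A|^p+(\det A)^{-r},\qquad H_A=HA.$$

In both cases $1\le\omega\le\Phi$. If $|H|\le\frac12$, then $A+H_A\in\mathcal M$ and
$$\omega(A+H_A)\le(1+C|H|)\,\omega(A),\qquad \Phi(A+H_A)\le C\Phi(A).\tag{1.1}$$
Derivatives are measured by
$$|DW|_A=\sup_{|H|\le1}|DW(A)[H_A]|,\qquad |D^2W|_A=\sup_{|H|\le1}|D^2W(A)[H_A,H_A]|.$$
For $W=\omega$, both are at most $C\omega(A)$. If $B=A+sH_A$ and $|sH|\le\frac12$, then $H_A=H'_B$ with $|H'|\le2|H|$. These quantities therefore control the remainders in Taylor's formula.

An *integrand* is a function $W:\mathcal M\to\mathbb R$, bounded from below, such that
$$W\le C\Phi,\qquad |W(A+H_A)-W(A)|\le C\omega(A)|H|\quad\text{for }|H|\le\tfrac12.\tag{1.2}$$
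In case (B) we also require $W\ge c\Phi-C$.

Fix a measurable set $\Gamma_0\subset\partial\Omega$ and boundary values $u_0$. Let $\mathcal A$ be the set of $u\in W^{1,p}(\Omega;\mathbb R^m)$ such that $u=u_0$ on $\Gamma_0$, $\nabla u\in\mathcal M$ a.e., and $\Phi(\nabla u)\in L^1$. We assume $\mathcal A\ne\emptyset$. Let $G:W^{1,p}\to\mathbb R$ be sequentially weakly continuous and Gâteaux differentiable. Our problem is
$$(\mathcal P)\qquad \operatorname*{ext}_{u\in\mathcal A} I(u),\qquad I(u)=\int_\Omega W(\nabla u)\,dx+G(u).$$
It is *coercive* if the sets $\{I\le t\}$ are bounded in $W^{1,p}$. Since $G$ is bounded on bounded sets, $I$ is then bounded from below. Coercivity holds, for instance, if $W\ge c\Phi-C$, $\Gamma_0$ has positive area, and $G$ is linear.

DEFINITION 1.1. A *variation* at $u\in\mathcal A$ is a map $\phi\in W^{1,p}$, vanishing on $\Gamma_0$, such that $\nabla\phi(x)=H(x)_{\nabla u(x)}$ for some $H\in L^\infty$. We call $u$ an *extremal* if $W$ is differentiable at $\nabla u(x)$ for a.e. $x$ and, for every variation $\phi$,
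$$\int_\Omega DW(\nabla u)\cdot\nabla\phi\,dx+G'(u)\phi=0.\tag{1.3}$$
An extremal is *stable* if there is $\rho>0$ such that $I(u+\phi)\ge I(u)$ whenever $\|H\|_\infty\le\rho$. The integrand $W$ is *solvable* if, for every coercive problem with integrand $W$ and every $v\in\mathcal A$, there is an extremal $u$ with $I(u)\le I(v)$.

In case (A), we have $DW(\nabla u)\in L^{p'}$, and (1.3) is the usual weak Euler–Lagrange system with its natural boundary condition. Stable extremals are then weak local minimizers. In case (B), the variations include all maps $\chi\circ u$ with $\chi\in C^1$ that vanish on $\Gamma_0$. For these, (1.3) is the balance of forces for the Cauchy stress.

Denote by $\{\operatorname{ext}\mathcal P\}$ the set of values of $I$ at extremals. For a coercive problem with solvable integrand,
$$\inf\{\operatorname{ext}\mathcal P\}=\inf_{\mathcal A}I.\tag{1.4}$$
In particular, there are infinitely many extremals when the infimum is not attained.

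To see what this says about duality, take case (A) with $\Gamma_0=\partial\Omega$, $u_0=0$ and $G(u)=-\int f\cdot u$. Let $\mathscr LW$ be the multivalued Legendre transform. The dual problem, in the sense of [13], is
$$(\mathcal P^*)\qquad \operatorname{ext}\int_\Omega\mathscr LW(q)\,dx,\qquad -\operatorname{div}q=f.$$
Its extremals are the pairs $q=DW(\nabla u)$, $z=q\cdot\nabla u-W(\nabla u)$, where $u$ is an extremal of $(\mathcal P)$. The associated value is $\int z=-I(u)$. Thus (1.4) reads $\inf I=-\sup\{\operatorname{ext}\mathcal P^*\}$: there is no duality gap.

For a continuous function $V$ on $\mathcal M$, set
$$QV(A)=\inf\int_YV(A+\nabla\varphi)\,dy,$$
the infimum being over all $\varphi\in C_c^\infty(Y;\mathbb R^m)$ such that $A+\nabla\varphi$ takes its values in $\mathcal M$. In case (A), $V$ is *quasiconvex* if $QV=V$. In case (B), $V$ is *polyconvex* if it is a convex function of the minors of $A$, the determinant ranging over $(0,\infty)$. If $B$ has rank one and $A\pm B\in\mathcal M$, then
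$$QV(A)\le\tfrac12V(A+B)+\tfrac12V(A-B).\tag{1.5}$$
Indeed, the segment $[A-B,A+B]$ lies in the open set $\mathcal M$, and one takes for $\varphi$ a smoothed sawtooth of small period multiplied by a cut-off function.

We shall use three classical results.

(F1) *The variational principle* [12], [2]. Let $J$ be a lower semicontinuous function, bounded from below, on a complete metric space with distance $D$. If $J(\ell_0)<\infty$, there is a point $\ell$ such that $J(\ell)+D(\ell,\ell_0)\le J(\ell_0)$, and $J(\ell')+D(\ell',\ell)\ge J(\ell)$ for all $\ell'$.

(F2) *Young measures* [15], [10]. Let $u_j\rightharpoonup u$ in $W^{1,p}$. Along a subsequence, there is a measurable family of probability measures $\nu_x$, with barycenters $\nabla u(x)$, such that
$$\liminf\int_\Omega f(x,\nabla u_j)\,dx\ge\int_\Omega\int f(x,A)\,d\nu_x(A)\,dx$$
for every jointly measurable $f$ with values in $[0,\infty]$ that is lower semicontinuous in $A$. If $p>n$, every minor $M$ satisfies $\int M\,d\nu_x=M(\nabla u(x))$ a.e.

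(F3) *Lower semicontinuity* [1]. In case (A), let $V$ be quasiconvex with $0\le V\le C\Phi$, and let $S\subset\Omega$ be measurable. Then $\int_SV(\nabla u)\,dx$ is sequentially weakly lower semicontinuous on $W^{1,p}$.

In case (B), we extend integrands by $+\infty$ outside $\mathcal M$, which makes them lower semicontinuous. If $\int W(\nabla u_j)$ is bounded, (F2) then shows that $\iint\Phi\,d\nu_x\,dx<\infty$. In particular $\nu_x$ is carried by $\mathcal M$.

**2. A pointwise variational principle.** Throughout this section $(\mathcal P)$ is coercive. Let $(L,d)$ be a bounded, complete, separable metric space. A *labelling* is a measurable map $\ell:\Omega\to L$, defined up to null sets. Labellings form a complete metric space under
$$D(\ell,\ell')=\int_\Omega d(\ell(x),\ell'(x))\,dx.$$
Let $E(\ell,u)\in\mathbb R\cup\{+\infty\}$ be defined for labellings $\ell$ and $u\in\mathcal A$, with $E(\ell,u)\ge I(u)-C$. We say that $E$ is *closed* if the conditions
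$$D(\ell_j,\ell)\to0,\qquad u_j\rightharpoonup u\ \text{ in }W^{1,p},\qquad E(\ell_j,u_j)\le t\tag{2.1}$$
imply $u\in\mathcal A$ and $E(\ell,u)\le t$.

PROPOSITION 2.1. *Let $E$ be closed, and let $E(\ell_0,v)<\infty$. Then there is a pair $(\ell,u)$ such that*
$$E(\ell,u)+D(\ell,\ell_0)\le E(\ell_0,v),\tag{2.2}$$
$$E(\ell',w)+D(\ell',\ell)\ge E(\ell,u)\quad\text{for all }(\ell',w).\tag{2.3}$$

*Proof.* The function $J(\ell)=\inf_uE(\ell,u)$ is bounded from below. Suppose that $\ell_j\to\ell$ and $J(\ell_j)\le t$, and choose $u_j$ with $E(\ell_j,u_j)\le t+1/j$. By coercivity a subsequence converges weakly, and its limit satisfies $E(\ell,u)\le t$. Hence $J$ is lower semicontinuous. Taking $\ell_j=\ell$, we also see that the infimum defining $J(\ell)$ is attained whenever it is finite. Now apply (F1). □

The next result is the Weierstrass condition. It turns the integral inequality (2.3) into a pointwise one.

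PROPOSITION 2.2. *Let $V(x,A)$ be measurable in $x\in\Omega$ and continuous in $A\in\mathcal M$, with $|V|\le C\Phi$. If $u$ minimizes $\int_\Omega V(x,\nabla u)\,dx+G(u)$ over $\mathcal A$, then*
$$V(x,\nabla u(x))=[QV(x,\cdot)](\nabla u(x))\quad\text{a.e.}\tag{2.4}$$

*Proof.* Fix $\zeta\in C_c^\infty(Y;\mathbb R^m)$ and extend it periodically. In case (A), set $T(A,y)=A+\nabla\zeta(y)$. In case (B), assume $\det(\mathrm{Id}+\nabla\zeta)>0$ and set $T(A,y)=A(\mathrm{Id}+\nabla\zeta(y))$. In both cases $\Phi(T(A,y))\le C\Phi(A)$.

Take a cube $K=x_0+hY$ with closure in $\Omega$, and set $y_j(x)=j(x-x_0)/h$. Let $\zeta_j=(h/j)\,\zeta\circ y_j$ in $K$ and $\zeta_j=0$ elsewhere.

In case (A), put $u_j=u+\zeta_j$. Then $\nabla u_j=T(\nabla u,y_j)$ in $K$.

In case (B), the map $\gamma_j(x)=x+\zeta_j(x)$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism, and it is the identity outside $K$. Put $u_j=u\circ\gamma_j$. Then $\nabla u_j=T(\nabla u\circ\gamma_j,y_j)$ in $K$. The maps $\gamma_j$ converge uniformly to the identity, and their Jacobians are bounded away from zero. Hence $g\circ\gamma_j\to g$ in $L^1(K)$ for every $g\in L^1(K)$. We apply this to $u$, $\nabla u$ and $\Phi(\nabla u)$. Vitali's theorem gives
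$$\int_K\sup_y\big|V(x,T(\nabla u\circ\gamma_j,y))-V(x,T(\nabla u,y))\big|\,dx\to0.$$

In both cases $u_j\in\mathcal A$ and $u_j\rightharpoonup u$, so that $G(u_j)\to G(u)$. The function $V(x,T(\nabla u(x),y))$ is continuous and periodic in $y$, and is dominated by $C\Phi(\nabla u(x))$. The Riemann–Lebesgue lemma and the minimality of $u$ therefore yield
$$\int_KV(x,\nabla u)\,dx\le\int_K\int_YV(x,T(\nabla u(x),y))\,dy\,dx.$$
Since $K$ is arbitrary, the inequality between the integrands holds for a.e. $x$. Using a countable $C^1$-dense family of maps $\zeta$, we may choose the exceptional set independent of $\zeta$. This is (2.4); in case (B) one takes $\zeta=\nabla u(x)^{-1}\varphi$. □

**3. Separated phases.** By a *phase* we mean a quasiconvex integrand in case (A), and a polyconvex integrand in case (B).

DEFINITION 3.1. An integrand $W$ has *separated phases*, with gap $\beta>0$, if there are phases $W_1,\dots,W_N$ and open sets $O_1,\dots,O_N\subset\mathcal M$ such that
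$$W-C\le\min_iW_i\le W,\tag{3.1}$$
$$W\text{ is }C^1\text{ and equal to }W_i\text{ on }O_i,\tag{3.2}$$
$$W_i\ge QW+\beta\quad\text{outside }O_i.\tag{3.3}$$

Different phases may be joined by rank-one segments, so minimizing sequences are free to mix them.

THEOREM 3.2. *An integrand with separated phases is solvable. More precisely, let $(\mathcal P)$ be coercive, let $0<\varepsilon<\beta$ and $v\in\mathcal A$, and choose a measurable $\ell_0:\Omega\to\{1,\dots,N\}$ with $W_{\ell_0}(\nabla v)\le W(\nabla v)$. Then there are an extremal $u$ and a measurable $\ell:\Omega\to\{1,\dots,N\}$ such that*
$$I(u)+\varepsilon\,|\{\ell\ne\ell_0\}|\le I(v),\tag{3.4}$$
$$\nabla u(x)\in O_{\ell(x)},\qquad W(\nabla u(x))\le QW(\nabla u(x))+\varepsilon\quad\text{a.e.}\tag{3.5}$$
*Moreover, $I(w)\ge I(u)$ for every $w\in\mathcal A$ with $\nabla w(x)\in O_{\ell(x)}$ a.e.*

*Proof.* Adding a constant to $W$ and to the phases, we may assume $W_i\ge0$. Take $L=\{1,\dots,N\}$, with $d(i,j)=\varepsilon$ for $i\ne j$, and
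$$E(\ell,u)=\int_\Omega W_{\ell(x)}(\nabla u)\,dx+G(u).$$
By (3.1), $E\ge I-C$.

Let us check that $E$ is closed. Assume (2.1). After passing to a subsequence, we have $u\in\mathcal A$ and
$$\int_SW_i(\nabla u)\,dx\le\liminf\int_SW_i(\nabla u_j)\,dx\tag{3.6}$$
for every $i$ and every measurable $S$. In case (A) this is (F3). In case (B), the relations for minors in (F2) and Jensen's inequality give $\det\nabla u>0$ and $W_i(\nabla u(x))\le\int W_i\,d\nu_x$, from which both claims follow.

We may also assume $\sum_j|\{\ell_j\ne\ell\}|<\infty$. The sets $\Omega_k=\{\ell_j=\ell\text{ for all }j\ge k\}$ then increase to a set of full measure. Apply (3.6) to $S=\Omega_k\cap\{\ell=i\}$, sum over $i$, and let $k\to\infty$. Since the phases are nonnegative, we get $E(\ell,u)\le t$.

Now let $(\ell,u)$ be given by Proposition 2.1, and set
$$V(x,A)=\min_i\,[W_i(A)+d(i,\ell(x))].$$
For $w\in\mathcal A$, choose a labelling $\ell'$ attaining this minimum at $A=\nabla w(x)$. By (2.3),
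$$\int_\Omega V(x,\nabla w)\,dx+G(w)\ge E(\ell,u)\ge\int_\Omega V(x,\nabla u)\,dx+G(u).$$
So Proposition 2.2 applies. The choice $w=u$ shows that $V(x,\nabla u)=W_\ell(\nabla u)$ a.e. Since $V\le W+\varepsilon$, we obtain
$$W_{\ell(x)}(\nabla u(x))\le QW(\nabla u(x))+\varepsilon\quad\text{a.e.}$$
By (3.3), this forces $\nabla u(x)\in O_{\ell(x)}$. Then (3.2) gives (3.5) and $E(\ell,u)=I(u)$, and (3.4) follows from (2.2).

Finally, (2.3) with $\ell'=\ell$ says that $u$ minimizes $E(\ell,\cdot)$. This proves the last assertion. If $\phi$ is a variation, $E(\ell,u+t\phi)$ can be differentiated at $t=0$ by (1.2) and dominated convergence. As $W_{\ell(x)}=W$ near $\nabla u(x)$, the result is (1.3). □

By (3.4), the phase pattern of any nearly minimizing map becomes that of an exact extremal after a change on a set of small measure. The extremal is stable provided that, for some $\rho>0$,
$$W_i(A)\le QW(A)+\varepsilon,\quad|H|\le\rho\quad\Longrightarrow\quad A+H_A\in O_i.\tag{3.7}$$

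The envelope $QW$ is rarely known. The following criterion does not involve it. Put $\Lambda=1$ in case (A) and $\Lambda=\Phi$ in case (B).

PROPOSITION 3.3. *Let $W=\min_iW_i$, where $W_1,\dots,W_N$ are $C^2$ phases with $|D^2W_i|_A\le C\Lambda(A)$. Assume that each difference $R=W_j-W_i$, $i\ne j$, satisfies*
$$\inf_{A\in\mathcal M}\big(|R(A)|+|DR|_A^2/\Lambda(A)\big)>0.\tag{3.8}$$
*Then $W$ has separated phases, with $O_i=\{W_i<W_j\text{ for all }j\ne i\}$.*

*Proof.* Only (3.3) needs proof. Fix $A$ and $i\ne j$. One of the matrices $H=\pm e_a\otimes e_b$ satisfies $DR(A)[H_A]\ge|DR|_A/\sqrt{mn}$. Apply (1.5) with $B=sH_A$, bounding $W$ by $W_i$ at $A+B$ and by $W_j$ at $A-B$. We get
$$QW(A)\le\tfrac12(W_i+W_j)(A)-\tfrac s2\,DR(A)[H_A]+C\Lambda(A)s^2.$$
This holds for all $s$ in case (A), and for $|s|\le\frac12$ in case (B). In the latter case $|DR|_A/\Lambda$ is bounded, so the minimizing $s$ is admissible once $C$ is large enough. Hence, for some $\kappa>0$,
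$$QW(A)\le\tfrac12(W_i+W_j)(A)-\kappa|DR|_A^2/\Lambda(A).\tag{3.9}$$
If $A\notin O_i$, choose $j\ne i$ with $R(A)\le0$. Then $W_i-QW\ge\frac12|R|+\kappa|DR|_A^2/\Lambda$ at $A$, and (3.8) concludes the proof. □

The corners of $W$ play no role here. For $\varepsilon<\beta/2$, the two lowest phases at $\nabla u(x)$ differ by more than $\beta/2$. So $u$ remains an extremal if $W$ is smoothed within the region where they differ by less than $\beta/2$.

**4. Applications to elasticity.** We begin with the geometrically linear theory of phase transformations. Take case (A) with $m=n$ and $p=2$, write $e(A)=\frac12(A+A^T)$, and let
$$W_i(A)=\tfrac12\,\mathbb C_i\big(e(A)-\bar e_i\big)\cdot\big(e(A)-\bar e_i\big)+c_i,\qquad 1\le i\le N.\tag{4.1}$$
The $\bar e_i$ are symmetric matrices, and the $\mathbb C_i$ are symmetric positive definite operators on symmetric matrices. By Korn's inequality, the problem is coercive whenever $\Gamma_0$ has positive area and $G$ is linear.

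Call two wells *tangent* if they have the same value and the same derivative at some point. This happens for at most one value of $c_i-c_j$. It never happens if $\mathbb C_i=\mathbb C_j$ and $\bar e_i\ne\bar e_j$.

COROLLARY 4.1. *If no two of the wells* (4.1) *are tangent, then $W=\min_iW_i$ is solvable, and the extremals can be chosen stable.*

*Proof.* The function $R=W_j-W_i$ is a polynomial of degree at most two. If $DR$ never vanishes, its range is an affine space missing the origin, so $|DR|\ge c$. If $DR(A_0)=0$, then $R(A_0)\ne0$, and diagonalizing the Hessian gives $|R-R(A_0)|\le C|DR|^2$. Either way (3.8) holds.

Take $\varepsilon=\beta/6$, and let $W_i(A)\le QW(A)+\varepsilon$. Then $A\in O_i$, so $A\notin O_j$ for $j\ne i$, and $R(A)\ge\beta-\varepsilon$. By (3.9) we also have $R(A)\ge2\kappa|DR(A)|^2-2\varepsilon$. Averaging, $R(A)\ge\kappa|DR(A)|^2+\beta/4$. It follows that $R(A+H)\ge\beta/4-C|H|^2$, which gives (3.7). □

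At finite strain, any finite collection of wells can be realized by a solvable energy.

COROLLARY 4.2. *Let $U_1,\dots,U_N$ be distinct symmetric positive definite matrices, and let $k\ge2n+4$ be an integer. Set*
$$g_i(A)=|AU_i^{-1}|^2+\frac{2}{\det(AU_i^{-1})},\qquad W=\min_ig_i^k-(n+2)^k.$$
*Then $W$ is frame-indifferent and nonnegative, and vanishes exactly on $\bigcup_iSO(n)U_i$. It is solvable in case* (B), *with $p=2k$ and $r=k$.*

*Proof.* Frame indifference, that is, invariance under left multiplication by rotations, is clear. The sign and the zero set follow from the inequality between arithmetic and geometric means.

Put $\mu=\Phi^{1/k}$. Each $g_i$ is polyconvex and comparable to $\mu$, and $|Dg_i|_A+|D^2g_i|_A\le C\mu$. So the $g_i^k$ are phases as in Proposition 3.3, and it remains to check (3.8).

Let $g=g_j-g_i$, $T=A(U_j^{-2}-U_i^{-2})A^T$ and $t=(\det U_j-\det U_i)/\det A$. Then
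$$g=\operatorname{tr}T+2t,\qquad |Dg|_A=2|T-t\,\mathrm{Id}|.$$
The linear map $(T,t)\mapsto(\operatorname{tr}T+2t,\,T-t\,\mathrm{Id})$ is injective. The least singular value of $A$ is at least $\det A/|A|^{n-1}\ge c\mu^{-(n+1)/2}$. Therefore
$$|g|+|Dg|_A\ge c|T|\ge c\mu^{-n-1}.$$
For $R=g_j^k-g_i^k$ we have $|R|\ge c\mu^{k-1}|g|$ and
$$DR=kg_j^{k-1}Dg+k(g_j^{k-1}-g_i^{k-1})Dg_i.$$
The last term has size at most $C|R|$. Hence $|R|+|DR|_A\ge c\mu^{k-n-2}\ge c\Phi^{1/2}$, which implies (3.8). □

Our third example is a polynomial, in which the phases are not visible at first sight. It is the Saint Venant–Kirchhoff energy with zero Poisson ratio.

THEOREM 4.3. *In case* (A), *with $m=n=3$ and $p=4$, the integrand $W(A)=|A^TA-\mathrm{Id}|^2$ is solvable, and the extremals can be chosen stable. In particular, for all $u_0\in W^{1,4}$ and $f\in W^{-1,4/3}$, the problem*
$$-\operatorname{div}\big(\nabla u\,(\nabla u^T\nabla u-\mathrm{Id})\big)=f\ \text{ in }\Omega,\qquad u=u_0\ \text{ on }\partial\Omega$$
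*has a weak solution in $W^{1,4}$.*

This energy does not penalize reversal of orientation, and we do not claim that $\det\nabla u>0$.

*Proof.* Let $\lambda_1,\lambda_2,\lambda_3\ge0$ be the singular values of $A$, and put $F(t)=(t^2-1)^2$, so that $W=\sum F(\lambda_i)$. The function $W_0=\sum(\lambda_i^2-1)_+^2$ is convex in $A$, being a symmetric, convex, nondecreasing function of the singular values. It satisfies $W-3\le W_0\le W$. The envelope $QW$ is convex along rank-one lines [10]. Writing each $\lambda_i<1$ as an average of $1$ and $-1$, we get $QW\le W_0$.

Put $\lambda_*=\sqrt{9/10}$ and
$$O_1=\{\det A>0,\ \min\lambda_i>\lambda_*\},\qquad O_2=-O_1.$$

We first construct supporting null Lagrangians. For $s\in[\lambda_*,\infty)^3$, set
$$\kappa=\frac{2}{5\max s_i},\qquad h(\lambda)=\sum F(\lambda_i)+\kappa\lambda_1\lambda_2\lambda_3,\qquad a=\nabla h(s).$$
Then $a_i\ge0$, because
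$$s_ia_i=4s_i^2(s_i^2-1)+\kappa s_1s_2s_3\ge-\tfrac9{25}+\tfrac9{25}.$$
For $\lambda\in[0,\infty)^3$, write $\Delta=\lambda-s$ and
$$b=\kappa(s_1\Delta_2\Delta_3+s_2\Delta_1\Delta_3+s_3\Delta_1\Delta_2),\qquad\text{so that }|b|\le\tfrac25|\Delta|^2.$$
Expanding, we find
$$h(\lambda)-h(s)-a\cdot\Delta=\sum\Delta_i^2\,(\lambda_i^2+2\lambda_is_i+3s_i^2-2)+b+\kappa\Delta_1\Delta_2\Delta_3.$$
The sum is at least $\frac7{10}|\Delta|^2$. If the last term is negative, then $-s_i\le\Delta_i<0$ for some $i$, so that term is at least $-\frac15|\Delta|^2$. Hence
$$h(s)+a\cdot(\lambda-s)\le h(\lambda)\quad\text{on }[0,\infty)^3.\tag{4.2}$$

For $S,S'\in SO(3)$, define
$$P(A)=h(s)+\sum a_i\big((SAS')_{ii}-s_i\big)-\kappa\det A.$$
By von Neumann's trace inequality, $\sum a_i(SAS')_{ii}\le\sum a_i\lambda_i$ for a suitable ordering of the singular values. So (4.2) gives
$$P(A)\le W(A)+\kappa(|\det A|-\det A)\le W(A)+(-\det A)_+.\tag{4.3}$$

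Now set
$$W_1(A)=\max\Big\{W_0(A)+\tfrac14\big(\tfrac12-\det A\big)_+,\ \sup_{s,S,S'}P(A)\Big\},\qquad W_2(A)=W_1(-A).$$
As a supremum of convex functions of $(A,\det A)$, the function $W_1$ is quasiconvex. By (4.3), $0\le W_1\le C\Phi$. Such a function satisfies the Lipschitz bound in (1.2) [10, Prop. 2.32], so $W_1$ and $W_2$ are phases.

If $0\le\det A<\frac12$, then $W-W_0\ge(1-2^{-2/3})^2>\frac18$. Together with (4.3), this shows that $W_1\le W$ wherever $\det A\ge0$. Thus (3.1) holds.

If $\det A\le0$, then $W_1\ge W_0+\frac18$. If $\det A>0$, choose $S,S'$ with $SAS'=\operatorname{diag}(\lambda)$, and take $s_i=\max(\lambda_i,\lambda_*)$. Then $-\lambda_*\le\Delta_i\le0$ and $F'(s_i)\Delta_i=\frac25\lambda_*|\Delta_i|\ge\frac25\Delta_i^2$. Hence
$$P(A)=\sum F(s_i)+\sum F'(s_i)\Delta_i-b-\kappa\Delta_1\Delta_2\Delta_3\ge\sum F(s_i).$$
For $A\in O_1$ the last sum equals $W(A)$, so $W_1=W$ on $O_1$. Otherwise some $s_i$ equals $\lambda_*$, and the sum is at least $W_0(A)+\frac1{100}$. So $W$ has separated phases, with $\beta=\frac1{100}$.

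Finally take $\varepsilon=\frac1{400}$. If $W_i(A)\le QW(A)+\varepsilon$, then $A\in O_i$ and $W(A)-W_0(A)\le\varepsilon$. All singular values of $A$ are therefore at least $\sqrt{19/20}$. Since singular values are 1-Lipschitz, (3.7) holds with $\rho=\frac1{50}$. □

**5. Generic integrands.** We now show that most $C^1$ integrands have energy gaps at arbitrarily small scales, and that this is enough for solvability.

Consider the norm
$$\|W\|=\sup_{A\in\mathcal M}\Big(\frac{|W(A)|}{\Phi(A)}+\frac{|DW|_A}{\omega(A)}\Big).$$
Let $X_0$ be the space of $C^\infty$ functions of finite norm for which $|D^2W|_A/\omega(A)$ is bounded. In case (B) we also require them to be frame-indifferent. Let $X$ be the closure of $X_0$ in the Banach space of $C^1$ functions of finite norm. In case (A), mollification shows that $X$ contains every $W$ for which $DW/\omega$ is bounded and uniformly continuous. The set
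$$X_+=\{W\in X:\ W\ge c\Phi-C\text{ for some }c,C>0\}$$
is open in $X$ and consists of integrands.

We use a finite family of *coordinates* $\theta:\mathcal M\to\mathbb R$. With each $\theta$ and $A$ we associate a rank-one matrix $Z$ of norm one.

- In case (A), $\theta(A)=A_{ij}$ and $Z=e_i\otimes e_j$.
- In case (B), $\theta(A)=\log|Aa|$ with $a=e_i+e_j$, $i\le j$, and $Z=b\otimes b$ with $b=Aa/|Aa|$.

The coordinates determine $A$ in case (A), and $A^TA$ in case (B). They satisfy $|D\theta|_A\le1$ and $|D^2\theta|_A\le1$. For $|H|,|s|\le\frac12$,
$$|\theta(A+H_A)-\theta(A)|\le2|H|,\qquad |\theta(A+sZ_A)-\theta(A)-s|\le s^2.\tag{5.1}$$
Write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$.

DEFINITION 5.1. Let $0<\delta\le\frac12$. We say that $W$ is *ridged along $\theta$ at scale $\delta$* if there is $\beta>0$ such that, with $A_\pm=A\pm\frac\delta2Z_A$,
$$\langle\theta(A)/\delta\rangle\ge\tfrac38\quad\Longrightarrow\quad W(A)-\tfrac12W(A_+)-\tfrac12W(A_-)\ge\beta\,\omega(A).\tag{5.2}$$

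Let $\sigma:\mathbb R\to\mathbb R$ be the continuous staircase that equals $j$ on $[j-\frac25,j+\frac25]$ for each $j\in\mathbb Z$, and is affine between these intervals.

PROPOSITION 5.2. *Let $W$ be a $C^1$ integrand that is ridged along $\theta_k$ at scale $\delta_k$, for a finite or infinite sequence $k=1,2,\dots$ with $\delta_{k+1}\le\delta_k/40$. Put $\Theta=(\sigma(\theta_k/\delta_k))_k$. Assume one of the following.*

(i) *Every coordinate occurs infinitely often.*

(ii) *We are in case* (A), *every coordinate occurs exactly once, and $W$ is convex on every level set of $\Theta$.*

*Then $W$ is solvable. Under* (ii) *the extremals can be chosen stable.*

*Proof.* Let $\beta_k$ be the constants in (5.2). Choose $\varepsilon_k>0$ so small that
$$\tau_k=\sum_{j\ge k}\varepsilon_j<\min(\beta_k,\delta_k^2)\quad\text{for all }k.$$
Let $L$ be the space of real sequences $(l_k)$, with distance $d(l,l')=\sum\varepsilon_k\min(1,|l_k-l'_k|)$. The map $\Theta:\mathcal M\to L$ is continuous. Set $E(\ell,u)=I(u)$ if $\Theta(\nabla u)=\ell$ a.e., and $E(\ell,u)=+\infty$ otherwise.

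We first show that $E$ is closed. Assume (2.1), and let $\nu_x$ be given by (F2); it is carried by $\mathcal M$. Apply (F2) to $f(x,A)=d(\Theta(A),\ell(x))$, extended by zero outside $\mathcal M$. We find that $\nu_x$ is carried by the level set $\Theta^{-1}(\ell(x))$.

Under (ii), this set is a compact box on which $W$ is convex. Under (i), every coordinate is constant on it, since $\theta_k$ varies there by at most $\delta_k$. In case (A) it is therefore a point. In case (B) it is contained in an orbit $SO(n)U$. The barycenter of $\nu_x$ is then $\bar SU$, where $\bar S$ is an average of rotations, and $\det\bar S=1$ by (F2). The singular values of $\bar S$ are at most one, so they all equal one. Thus $\bar S$ has the same Euclidean norm as the rotations it averages, and $\nu_x$ is a Dirac mass.

In every case, $\nabla u(x)\in\Theta^{-1}(\ell(x))$ and $W(\nabla u(x))\le\int W\,d\nu_x$ a.e. By (F2), $E$ is closed.

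Given $v\in\mathcal A$, Proposition 2.1 now yields $u\in\mathcal A$ with $I(u)\le I(v)$ and
$$I(w)+\int_\Omega d\big(\Theta(\nabla w),\Theta(\nabla u)\big)\,dx\ge I(u)\quad\text{for all }w\in\mathcal A.\tag{5.3}$$
Proposition 2.2 applies to $V(x,B)=W(B)+d(\Theta(B),\Theta(\nabla u(x)))$. Fix a point $x$ where (2.4) holds, and put $A=\nabla u(x)$. We claim that, for every $k$,
$$\langle\theta_k(A)/\delta_k\rangle<\tfrac38.\tag{5.4}$$

Suppose (5.4) holds for the indices $1,\dots,k$, and let $|H|\le\delta_k/80$. By (5.1), and because $\frac38+\frac1{40}=\frac25$, the first $k$ components of $\Theta$ agree at $A$ and $A+H_A$. Hence
$$d\big(\Theta(A+H_A),\Theta(A)\big)\le\tau_{k+1}\quad\text{for }|H|\le\delta_k/80.\tag{5.5}$$
Now suppose $k$ is the first index for which (5.4) fails, and form $A_\pm$ with $\theta_k$ and $\delta_k$. Then $d(\Theta(A_\pm),\Theta(A))\le\tau_k$. This is trivial for $k=1$. Otherwise it follows from (5.5) at the index $k-1$, since $\delta_k/2\le\delta_{k-1}/80$. By (2.4) and (1.5),
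$$W(A)\le\tfrac12W(A_+)+\tfrac12W(A_-)+\tau_k.$$
This contradicts (5.2), because $\tau_k<\beta_k$ and $\omega\ge1$. So (5.4) and (5.5) hold for all $k$.

Under (ii), the right-hand side of (5.5) is zero for the last index. Then (5.3) gives $I(u+\phi)\ge I(u)$ for all small variations.

Under (i), let $0<|H|\le\delta_1/80$, and choose $k$ with $\delta_{k+1}<80|H|\le\delta_k$. The distance in (5.5) is at most $\delta_{k+1}^2\le6400|H|^2$.

In either case, $I(u+t\phi)\ge I(u)-Ct^2$ for every variation $\phi$ and all small $t$. The left-hand side is differentiable at $t=0$ by (1.2), and (1.3) follows. □

It remains to produce ridges. Fix a $C^\infty$ function $\psi$ of period one, with $\psi(t)=t^2$ for $|t|\le\frac25$ and $\psi\ge\frac4{25}$ on $[\frac25,\frac35]$.

LEMMA 5.3. *For each coordinate $\theta$ and each integer $j\ge2$, the functions that are ridged along $\theta$ at some scale $\delta<1/j$ form a dense open subset of $X$.*

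*Proof.* If $W$ is replaced by $W'$, the second difference in (5.2) changes by at most $C\delta\|W-W'\|\,\omega(A)$. This proves openness.

For density, let $W\in X_0$, and put
$$W_\delta=W+\delta^{3/2}\,\omega\,\psi(\theta/\delta).$$
Then $W_\delta\in X_0$ and $\|W_\delta-W\|\le C\delta^{1/2}$.

Suppose $\langle\theta(A)/\delta\rangle\ge\frac38$, so that $\psi(\theta(A)/\delta)\ge\frac9{64}$. By (5.1), $\langle\theta(A_\pm)/\delta\rangle\le\frac18+\frac\delta4\le\frac14$, so that $\psi(\theta(A_\pm)/\delta)\le\frac1{16}$. For small $\delta$, (1.1) gives $\omega(A_\pm)\le2\omega(A)$. By Taylor's formula, the second difference of $W$ is at least $-C\delta^2\omega(A)$. That of $W_\delta$ is therefore at least
$$\big(\tfrac1{64}\delta^{3/2}-C\delta^2\big)\,\omega(A),$$
and the coefficient is positive for small $\delta$. □

THEOREM 5.4. *In both cases* (A) *and* (B), *the set $X_+$ contains a dense $G_\delta$ whose members are solvable, and are not rank-one convex on any nonempty open set. In case* (A), *the $C^\infty$ integrands that are solvable with stable extremals are also dense in $X_+$.*

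*Proof.* Intersect $X_+$ with the countably many sets of Lemma 5.3. By Baire's theorem, the result is a dense $G_\delta$ in $X_+$. Each of its members is ridged along every coordinate at arbitrarily small scales. We may therefore select a sequence as in Proposition 5.2 (i). Moreover, at small scales every open ball contains a segment $[A_-,A_+]$ to which (5.2) applies, so rank-one convexity fails there.

For the second assertion, take $W\in X_0\cap X_+$. Number the coordinates $\theta_1,\dots,\theta_{mn}$, set $\delta_k=40^{-k}\delta$, and put
$$\widetilde W=W+\omega\sum_k\delta_k^{3/2}\,\psi(\theta_k/\delta_k).$$
This function is smooth, and tends to $W$ in $X$ as $\delta\to0$.

Moving in the direction $Z$ associated with $\theta_k$ leaves the other coordinates fixed. So the other terms of the sum contribute $O(\delta_k^2\omega)$ to the second difference. By the computation in Lemma 5.3, $\widetilde W$ is ridged along each $\theta_k$ at scale $\delta_k$ once $\delta$ is small.

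A level set of $\Theta$ is a box, and $\psi''(\theta_k/\delta_k)=2$ on each side of the box that is not reduced to a point. For $A$ in the box and $H$ parallel to it,
$$D^2\widetilde W(A)[H,H]\ge(2\delta^{-1/2}-C)\,\omega(A)|H|^2.$$
This is nonnegative for small $\delta$, and Proposition 5.2 (ii) applies. □

We end with an example showing that stable extremals can fail to exist for a smooth coercive integrand. Take case (A) with $m=1$, $n=3$, $p=4$, and
$$W(a)=(a_1^2+a_2^2-1)^2+a_3^4,\qquad\Gamma_0=\partial\Omega,\quad u_0=0,\quad G=0.\tag{5.6}$$
Suppose $u$ is a stable extremal. The proof of Proposition 2.2, restricted to maps $\zeta$ with small gradient, gives $D^2W(\nabla u)\ge0$ a.e. Hence $(\partial_1u)^2+(\partial_2u)^2\ge1$ a.e., and so $DW(\nabla u)\cdot\nabla u\ge4(\partial_3u)^4$. Testing the equation with $u$ gives $\partial_3u=0$. Then $u=0$, a contradiction.

**6. Comments.** Extremization problems, the set $\{\operatorname{ext}\mathcal P\}$ and the dual problem are taken from Ekeland [13], where $\{\operatorname{ext}\mathcal P\}=-\{\operatorname{ext}\mathcal P^*\}$ is proved without any assertion that these sets are nonempty. His earlier paper [12] shows that the Euler–Lagrange equation of a coercive nonconvex integral can be solved for a dense set of right-hand sides. Approximate solutions of this kind are still used beyond quasiconvexity; see [24] for a recent instance. Generic existence theorems for minimizers, such as [16], let the perturbation depend on the independent variable. In Theorem 5.4 the integrand depends on $\nabla u$ alone and serves for all data. No such statement holds for minimizers, since quasiconvexity is necessary for attainment with all lower-order terms [7].

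Multiwell energies are the basis of the theory of martensitic microstructure; see Ball and James [5], and Kohn [18] for the model (4.1). Ball [4, Problem 9] asks for general methods to produce equilibria that are not global minimizers, and Theorem 3.2 supplies one. In one dimension such equilibria go back to Ericksen [14]. In higher dimensions, Ball and James [6] obtain metastable states when the wells are incompatible. Convex integration gives stress-free states for suitable boundary data [11], and irregular solutions of Euler–Lagrange systems under structural conditions [23], [20]. We know of no earlier theorem giving exact equilibria for general compatible wells under arbitrary loads and boundary data.

For Saint Venant–Kirchhoff materials, the classical existence theorem rests on the implicit function theorem and requires small data [8]. The envelope $QW$ was computed by Le Dret and Raoult [19]. The form of equilibrium used in case (B) is the one established for polyconvex minimizers in [4], and the lower semicontinuity used there comes from [3].

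Several ingredients of the proofs are borrowed. The distance $|\{\ell\ne\ell'\}|$ is the one used in [12] to obtain an approximate Pontryagin principle. Inequality (2.3) has the form of the stability condition of Mielke, Theil and Levitas [22], with $\varepsilon$ as a dissipation threshold. Proposition 2.2 is a version of a theorem of Meyers [21], and composition with diffeomorphisms is used for a similar purpose by Conti and Dolzmann [9]. The rigidity of Young measures on a single orbit $SO(n)U$ is found in [17]. What is added here is that the approximate Weierstrass condition confines the gradient to a set on which the penalty has zero derivative, so that the approximate principle yields exact solutions.

The method has limits. The extremals are only known to lie in $W^{1,p}$, and we do not claim that they are strong local minimizers. Theorem 4.3 does not cover a positive Poisson ratio: the set $\{W=QW\}$ then contains singular matrices, and the gap between the two orientations closes. Finally, we have not settled whether every integrand in $X_+$ is solvable. Example (5.6) shows that a proof would have to produce unstable extremals.
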